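\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\nat}{\mathbb{N}}
\newcommand{\ce}{{\between}}
\newcommand{\res}{{\upharpoonright}}
\newcommand{\lex}{\mathrm{lex}}
\newcommand{\bq}{\mathrm{bq}}
\newcommand{\rev}{\vartriangleleft}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\hgt}{ht}

\begin{document}

\title{Comparing Dialectical Systems up to Translation:\\ Contradiction, Counterexample, and Bounded Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Comparing Dialectical Systems up to Translation}
\institute{}
\maketitle

\begin{abstract}
Dialectical systems model an agent that repairs its beliefs by trial and error. A p-dialectical system replaces a belief when it meets a counterexample. A q-dialectical system can also discard a belief when it meets a contradiction. Andrews and San Mauro showed that some loopless q-dialectical system has a limiting belief set which no p-dialectical system has.

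We show that this separation can be made to survive every translation of bounded size: some loopless q-dialectical system has a limiting belief set that is not even bounded truth-table equivalent to that of any p-dialectical system. Boundedness is needed, since the limiting belief set of every loopless q-dialectical system is truth-table equivalent to a p-dialectical one. The c.e.\ Turing degrees containing a witness to the stronger separation are exactly those that are not totally $\omega$-computably approximable. For many-one equivalence, every noncomputable c.e.\ set computes a witness.
\end{abstract}

\section{Introduction}

An agent with limited resources cannot in general decide whether its beliefs are consistent. It can only draw consequences and react when something goes wrong. Whereas the AGM theory of belief revision \cite{AGM} describes the outcome of an ideal repair, the \emph{dialectical systems} of Magari \cite{Magari} describe a computable process of repair. Arguments are accepted provisionally, one at a time, and those accepted from some point on form the \emph{limiting belief set}.

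Later work \cite{dialectical1,dialectical2,dialectical3} distinguishes two reactions to a failure. After a \emph{contradiction}, the offending argument is excised. After a \emph{counterexample}, another argument takes its place. A p-dialectical system has only the second reaction, and a q-dialectical system has both. Answering a question from \cite{dialectical3}, Andrews and San Mauro \cite{AS} built a q-dialectical system whose limiting belief set is not that of any p-dialectical system.

Their theorem compares belief sets for equality, so it does not address a p-dialectical agent that uses a different vocabulary. Such an agent might keep many copies of each argument, or have arguments for negations and other Boolean combinations of the original ones. If arbitrary Turing reductions are allowed as translations, the two kinds of system have the same power (see Section~\ref{sec:related}). In this paper we determine how strong a translation must be to remove the difference.

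In Section~\ref{sec:main}, we construct a q-dialectical belief set $B$ with the following property. If a p-dialectical belief set can be computed from $B$ with a constant number of queries per input, then it does not compute $B$. In particular, $B$ is not bounded truth-table equivalent to any p-dialectical belief set. The constant bound cannot be dropped: in Section~\ref{sec:translate}, we simulate every loopless q-dialectical system by a p-dialectical system whose arguments are finite conjunctions of the original ones. We also show that a c.e.\ degree contains a set $B$ as above if and only if it is not totally $\omega$-c.a., a notion due to Downey, Greenberg, and Weber \cite{DGW}. If only many-one translations are to be defeated, a witness exists below every nonzero c.e.\ degree.

From \cite{AS} we take the idea that the choice between excision and replacement controls the order of two later arguments. We make this choice many times, following a table too complex for the opponent to reproduce. That such a table exists is shown by a count like Rivest's count of decision lists \cite{Rivest}. The degree constructions adapt multiple permitting \cite{DJS,DGW}, in a form similar to the multiple genericity of McInerney and Ng \cite{MN}.

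\section{Background}\label{sec:background}

For a string $\sigma$, we write $|\sigma|$ for its length and $\sigma\res n$ for its first $n$ entries. The prefix relation is $\preceq$, and concatenation is written by juxtaposition. We use the pairing function $\langle i,t\rangle=\frac12(i+t)(i+t+1)+t$, for which
\begin{equation}\label{eq:pair}
\langle j,0\rangle\leq\langle i,t\rangle\iff j\leq i+t .
\end{equation}

\subsection{Dialectical Systems}

We follow the presentation in \cite{AS}, taking the arguments to be the natural numbers. The symbols $\bot$ and $\ce$ stand for contradiction and counterexample.

\begin{definition}
An \emph{approximated consequence operator} is a computable map $H$ that sends a stage $s$ and a finite $F\subseteq\nat$ to a finite set with $F\subseteq H(s,F)\subseteq\nat\cup\{\bot,\ce\}$. It must be monotone in $s$ and in $F$, and its limit $H^\infty(Y)=\bigcup_{s,\,F\subseteq Y}H(s,F)$ must satisfy $H^\infty(H^\infty(Y)\cap\nat)=H^\infty(Y)$. A finite set $F$ is \emph{refuted} if $H^\infty(F)$ contains $\bot$ or $\ce$.
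\end{definition}

We assume that $\emptyset$ is not refuted, as the run below is otherwise undefined. Our own operators are built by \emph{declaring}, at each stage, $\bot$ or $\ce$ for finitely many finite sets. Then $H(s,F)$ consists of $F$ and the symbols declared for subsets of $F$ by stage $s$. The axioms are immediate for such an $H$.

\begin{definition}
A \emph{q-dialectical system} $\Gamma$ consists of a computable listing $a_0,a_1,\dots$ of $\nat$ without repetitions, an approximated consequence operator $H$, and a computable $r\colon\nat\to\nat$ with $r^j(x)\neq x$ for all $x$ and all $j\geq1$. It is \emph{p-dialectical} if $\bot\notin H^\infty(\nat)$.

The \emph{run} of $\Gamma$ is a sequence of strings $\sigma_s$ over $\nat\cup\{\ast\}$, starting with the empty string. Write $\ran(\tau)$ for the set of numbers occurring in $\tau$. If $H(s,\ran(\sigma_s))$ contains neither symbol, then $\sigma_{s+1}=\sigma_s\,a_{|\sigma_s|}$. Otherwise, let $n$ be least such that $H(s,\ran(\sigma_s\res(n+1)))$ contains one of them. If it contains $\bot$, then $\sigma_{s+1}=(\sigma_s\res n)\,\ast$ (\emph{excision}). If not, then $\sigma_{s+1}=(\sigma_s\res n)\,r(\sigma_s(n))$ (\emph{replacement}).
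\end{definition}

\subsection{Limiting Belief Sets}

\begin{definition}
The system $\Gamma$ is \emph{loopless} if $\sigma(n)=\lim_s\sigma_s(n)$ exists in $\nat\cup\{\ast\}$ for every $n$. Its \emph{limiting belief set} $B_\Gamma$ is the set of numbers of the form $\lim_s\sigma_s(n)$. A \emph{q-set} (\emph{p-set}) is the limiting belief set of a loopless q-dialectical (p-dialectical) system.
\end{definition}

A system with a loop has a finite limiting belief set. Our witnesses are noncomputable, so we may ignore such systems. Every infinite computable set $X$ is a p-set: let $r(x)=x+1$ and declare $\ce$ for $\{x\}$ whenever $x\notin X$.

\begin{lemma}\label{lem:basic}
Let $\Gamma$ be loopless, with limit $\sigma$, and let $B=B_\Gamma$.
\begin{enumerate}
\item[(a)] No finite subset of $B$ is refuted.
\item[(b)] Let $\tau\preceq\sigma_s$ for some $s$. If $\tau\not\preceq\sigma$, then $\ran(\tau)$ is refuted. Hence $\tau\preceq\sigma$ if and only if $\ran(\tau)\subseteq B$, and any enumeration of $B$ computes $\sigma$.
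\item[(c)] If $a_n\in B$, then $\sigma(n)=a_n$. Otherwise, $\ran(\sigma\res n)\cup\{a_n\}$ is refuted.
\end{enumerate}
\end{lemma}
\begin{proof}
A prefix of $\sigma_s$ is destroyed at a later stage exactly when its range is refuted. This gives (a) and (b). When $\sigma\res n$ first occurs as a prefix, it is the whole string, so by (a) the next string is $(\sigma\res n)\,a_n$. Applying (b) to this string gives (c). \qed
\end{proof}

Now let $\Lambda$ be p-dialectical, with $a_n=n$. Each entry $\sigma_s(n)$ equals $r^j(n)$ for a unique $j$, which we call its \emph{height} $\hgt_s(n)$.

\begin{lemma}\label{lem:height}
If $s\leq s'$ and $|\sigma_s|,|\sigma_{s'}|\geq N$, then $\hgt_s\res N\leq_\lex\hgt_{s'}\res N$. If $\Lambda$ is loopless, then $\lim_s\hgt_s(n)$ is the least $j$ with $r^j(n)\in B_\Lambda$.
\end{lemma}
\begin{proof}
Consider the least position below $N$, if any, at which a replacement occurs between $s$ and $s'$. Its height increases, and the earlier heights do not change. For the second claim, each string $(\sigma\res n)\,r^j(n)$ with $j$ at most the limiting height occurs in the run, so Lemma~\ref{lem:basic}(b) applies. \qed
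\end{proof}

\subsection{Translations}

A \emph{truth-table reduction} of $P$ to $B$ computes from $x$ a propositional formula over the statements ``$n\in B$'' that is true exactly when $x\in P$ (see \cite{Rogers}). It is \emph{conjunctive} if all the formulas are conjunctions of variables. It is \emph{bounded} (btt) if the number of variables per formula is bounded by a constant, and it is a \emph{1-tt reduction} if this constant is $1$.

We write $P\leq_\bq B$ if, for some constant $k$, a Turing reduction computes $P$ from $B$ with at most $k$ queries on each input. The queries may be adaptive, and the reduction may diverge on other oracles. Each of $\leq_m$, $\leq_{\text{1-tt}}$, $\leq_{\mathrm{btt}}$, $\leq_\bq$, $\leq_T$ implies the next.

A function $f$ is \emph{$\omega$-computably approximable} ($\omega$-c.a.) if $f(n)=\lim_sf(n,s)$ for a computable approximation whose number of changes is bounded by a computable function of $n$. A c.e.\ degree is \emph{totally $\omega$-c.a.}\ if every function it computes is $\omega$-c.a. Some nonzero c.e.\ degrees have this property, while $\mathbf{0}'$ does not \cite{DG,DGW}.

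\subsection{Related Work}\label{sec:related}

Turing equivalence does not distinguish the two kinds of system.

\begin{theorem}[{\cite{dialectical2}; see \cite[Theorem 2]{AS}}]
The limiting belief set of a q-dialectical system has c.e.\ degree, and every c.e.\ degree contains the limiting belief set of a p-dialectical system.
\end{theorem}

Equality does distinguish them.

\begin{theorem}[{\cite[Theorem 4]{AS}}]\label{thm:AS}
Some q-set differs from the limiting belief set of every p-dialectical system.
\end{theorem}

We know of no earlier comparison for the equivalences defined above that lie between these two. This suggests the following question.

\begin{question}
For which reducibilities is every q-set equivalent to a p-set?
\end{question}

\section{Translating q-Dialectical Systems}\label{sec:translate}

We begin with the positive answers. Part (a) below is related to the fact that q-dialectical sets have $\Pi^0_1$ enumeration degree \cite{dialectical2}.

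\begin{theorem}\label{thm:sim}
Let $B$ be a q-set.
\begin{enumerate}
\item[(a)] There is a p-set $P$ such that $B\leq_m P$ and $P$ is conjunctively reducible to $B$.
\item[(b)] If $B$ has totally $\omega$-c.a.\ degree, there is a p-set $P$ with $B\leq_m P\leq_{\text{\rm 1-tt}}B$.
\end{enumerate}
\end{theorem}

Fix a loopless $\Gamma$ with $B=B_\Gamma$ and limit $\sigma$, and put $L_n=\ran(\sigma\res n)$. We treat the arguments of $\Gamma$ as propositional variables and read $\ast$ as the constant $\top$. A formula is \emph{true} if it holds under the valuation given by $B$. A finite set of formulas is \emph{untenable} if it is inconsistent with $\{\neg\bigwedge F: F\text{ is refuted in }\Gamma\}$. Untenability is a c.e.\ property, and by Lemma~\ref{lem:basic}(a) no set of true formulas has it. By Lemma~\ref{lem:basic}(c),
\begin{equation}\label{eq:decide}
L_n\cup\{\varphi\}\text{ is untenable if $\varphi$ is false and involves only }a_0,\dots,a_{n-1}.
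\end{equation}

\subsection{Lists of Formulas}

\begin{lemma}\label{lem:lists}
Suppose that from $n$ we can compute finitely many infinite computable lists of formulas, said to have \emph{level} $n$, each computably divided into consecutive finite \emph{segments}. Suppose that:
\begin{enumerate}
\item[(i)] every list has infinitely many true entries;
\item[(ii)] if an entry $\varphi$ of a list of level $n$ is false, and so are all earlier entries of its segment, then $L_n\cup\{\varphi\}$ is untenable;
\item[(iii)] for each $n$, the first true entry of some list of level $n$ entails $\sigma(n)$.
\end{enumerate}
Then there is a computable sequence $(\psi_x)_{x\in\nat}$, consisting of the variables, $\top$, and the formulas in the lists, such that $\{x:\psi_x\text{ is true}\}$ is a p-set.
\end{lemma}
\begin{proof}
At level $n$, add the list $a_n,\top,\top,\dots$, with segments of length one. It satisfies (i), and it satisfies (ii) by Lemma~\ref{lem:basic}(c).

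The arguments of the new system are the occurrences of formulas in the lists. Call the first occurrence in a list its \emph{head}. For any other occurrence $o$, compute a number $N(o)$ that bounds its level and the indices of the variables in its segment. We number the occurrences in rounds. In round $N$, we number the heads of level $N$, and then the remaining non-heads $o$ that have code at most $N$ and satisfy $N(o)\leq N$. Let $\psi_x$ be the formula at occurrence number $x$. The replacement function sends each occurrence to the next one in its list. We declare $\ce$ for a finite set of occurrences when their formulas are found to be untenable.

We show by induction that the limiting entry at the position of $o$ is the first true occurrence at or after $o$ in its list. This occurrence exists by (i), and the claim implies the lemma. Let $o$ have level $n$. By induction, the earlier limiting entries are true. By (iii), they entail $L_n$, and they entail $L_{N(o)+1}$ if $o$ is not a head. Once they have settled, a true entry at the position of $o$ is never replaced.

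Suppose that the entry is $\varphi$ and that all occurrences from $o$ up to and including $\varphi$ are false. If the segment of $\varphi$ begins at or after $o$, then (ii) applies. Otherwise $o$ is not a head and $\varphi$ lies in the segment of $o$, so \eqref{eq:decide} applies. In both cases $\varphi$ is eventually replaced. \qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:sim}}

The set given by Lemma~\ref{lem:lists} has $B$ many-one reducible to it, because every variable is some $\psi_x$. It remains to find lists of the right kind.

For (a), fix $n$. Let $\tau_0,\tau_1,\dots$ be the strings $\sigma_s\res(n+1)$ at the successive stages with $|\sigma_s|>n$. We use the single list $\bigwedge\ran(\tau_0),\bigwedge\ran(\tau_1),\dots$, with segments of length one. By Lemma~\ref{lem:basic}(b), entry $j$ is true if $\tau_j=\sigma\res(n+1)$, and is untenable on its own otherwise. This gives (i)--(iii).

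For (b), the function $n\mapsto\sigma\res(n+1)$ is computable from $B$. So it has a computable approximation $f(n,s)$ taking at most $b(n)$ values at $n$, with $b$ computable. Fix $n$, and let $\tau_0,\tau_1,\dots$ be the strings $\sigma_s\res(n+1)$ at the successive stages where $|\sigma_s|>n$ and $\sigma_s\res(n+1)=f(n,s)$. Almost all of them equal $\sigma\res(n+1)$. Number the distinct ones in order of first appearance, and let $\nu(\tau)<b(n)$ be the number of $\tau$. For $i\leq n$, let
\[
S(\tau,i)=\bigl(\neg\tau(0),\dots,\neg\tau(i-1),\tau(i)\bigr).
\]
For each function $g\colon\{0,\dots,b(n)-1\}\to\{0,\dots,n\}$, we form a list of level $n$ whose $j$th segment is $S(\tau_j,g(\nu(\tau_j)))$.

Almost all segments end in a true formula, so (i) holds. For (ii), consider a segment $S(\tau,i)$. If $\neg\tau(0),\dots,\neg\tau(i')$ are false for some $i'<i$, then $\tau\res(i'+1)\preceq\sigma$ by Lemma~\ref{lem:basic}(b), so $L_n$ entails $\tau(i')$. If the whole segment is false, then $\tau\res i\preceq\sigma$ and $\ran(\tau\res(i+1))$ is refuted, so $L_n\cup\{\tau(i)\}$ is untenable.

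For (iii), choose $g$ as follows. If $\tau\not\preceq\sigma$, let $g(\nu(\tau))$ be the first position where $\tau$ differs from $\sigma$. If $\tau\preceq\sigma$, let $g(\nu(\tau))=n$. By Lemma~\ref{lem:basic}(b), segments of the first kind are entirely false. In a segment of the second kind, the only true entry is $\sigma(n)$. \qed

\section{The Main Theorem}\label{sec:main}

\begin{theorem}\label{thm:main}
For a c.e.\ degree $\mathbf{d}$, the following are equivalent.
\begin{enumerate}
\item[(1)] $\mathbf{d}$ is not totally $\omega$-c.a.
\item[(2)] There is a q-set $B\in\mathbf{d}$ such that no p-set $P$ satisfies $P\leq_\bq B\leq_T P$.
\item[(3)] There is a q-set $B\in\mathbf{d}$ that is not 1-tt equivalent to any p-set.
\end{enumerate}
In particular, there is a loopless q-dialectical system $\Gamma$ such that $B_\Gamma$ is not btt-equivalent to the limiting belief set of any p-dialectical system.
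\end{theorem}

Clearly (2) implies (3), and (3) implies (1) by Theorem~\ref{thm:sim}(b). The last assertion follows from (2) with $\mathbf{d}=\mathbf{0}'$. We now prove that (1) implies (2). Since a computable permutation of $P$ does not affect (2), we need only consider p-dialectical systems with $a_n=n$.

\subsection*{An informal description of one strategy.}

Suppose that an opponent $\Lambda$ claims $B_\Lambda=\Psi^B$ and $B=\Phi^{B_\Lambda}$, where $\Psi$ makes at most $k$ queries. By Lemma~\ref{lem:height}, each candidate for $B$ determines a sequence of heights, and the run of $\Lambda$ only moves upward lexicographically. So $\Lambda$ can follow us between two candidates in at most one direction.

A q-dialectical system can choose the direction, as in \cite{AS}. Take arguments $o<y<z$ with $r(o)=z$, where $y$ and $z$ conflict. If $o$ is replaced, then $z$ moves ahead of $y$. We first believe $z$, and we can later refute it and believe $y$. If $o$ is excised, we first believe $y$ and can later pass to $z$. The same two belief sets are visited in opposite orders.

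One such choice is not enough, because the opponent has infinitely many arguments that encode $o$ and can delay its commitment until it sees our choice. We therefore put a counter with $k+1$ digits, each ranging over $T$ values, in front of $o,y,z$. We make a new choice at every value of the counter. There are $2^{T^{k+1}}$ tables of choices, and we will see that the opponent can follow only $2^{O(T^k\log T)}$ of them.

\subsection*{Patterns and chains.}

We first isolate the moves available to our system. \emph{Column} $i$ is the set $\{\langle i,t\rangle:t\in\nat\}$. A \emph{pattern} $w$ is a finite or infinite sequence of natural numbers, some of whose entries are \emph{marked}. We indicate a mark by an overline. Put
\begin{align*}
X_w&=\{\langle i,t\rangle: i<|w|,\ t\geq w(i)\},\\
K_w(h)&=\{\langle i,w(i)\rangle: i<h,\ i\text{ is unmarked in }w\}.
\end{align*}
The replacement function will move up the columns. In an unmarked column, replacement brings the least surviving element to the position of $\langle i,0\rangle$. In a marked column, the missing elements are excised. Note that $X_w$ does not depend on the marks.

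For $j\leq|u|,|w|$, write $u\approx_j w$ if each $i<j$ is either unmarked in both patterns with $u(i)=w(i)$, or marked in both with $\min(u(i),j-i)=\min(w(i),j-i)$. This is an equivalence relation, and it implies $\approx_{j'}$ for $j'\leq j$.

\begin{definition}
We write $u\rev w$ (\emph{at} $j$) if $j<|u|,|w|$, $u\approx_j w$, column $j$ is unmarked in both patterns, and $u(j)<w(j)$.
\end{definition}

This relation is preserved when either pattern is extended. If $u\rev v$ at $j$ and $v\rev w$ at $j'$, then $u\rev w$ at $\min(j,j')$. The two directions described above become, for every finite pattern $\beta$,
\begin{equation}\label{eq:two}
\beta\,(1,1)\rev\beta\,(2,0)\qquad\text{and}\qquad\beta\,(\overline{2},0)\rev\beta\,(\overline{1},1).
\end{equation}
The following lemma is proved in Appendix~\ref{app:realize}.

\begin{lemma}\label{lem:realize}
Let $(w_s)$ be a computable sequence of finite patterns such that, for each $s$, either $w_s\preceq w_{s+1}$ or $w_s\rev w_{s+1}$. Suppose that it converges entrywise, marks included, to an infinite pattern $W$. Then $X_W$ is a q-set.
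\end{lemma}

\begin{definition}
A \emph{family of chains} is an algorithm that, given $e\in\nat$ and a finite pattern $\alpha$, outputs one at a time the terms of a nonempty finite sequence $u_0\rev u_1\rev\cdots$ of finite patterns extending $\alpha$. It need not halt after the last term. We call this sequence the \emph{$e$-chain with base $\alpha$}. The family \emph{announces bounds} if, whenever it outputs $u_1$, it also outputs a bound on the length of that chain. An infinite pattern \emph{meets} $e$ if it extends the last term of some $e$-chain.
\end{definition}

\subsection*{The strategy.}

Let $e$ code a number $k\geq1$, programs for the operator and replacement function $r$ of a system $\Lambda$, and $\{0,1\}$-valued Turing functionals $\Phi,\Psi$. We make $\Psi$ diverge if it attempts more than $k$ queries. Call a set $X$ \emph{$e$-bad} if $\Lambda$ is a loopless p-dialectical system, $\Psi^X=B_\Lambda$, and $\Phi^{B_\Lambda}=X$.

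For a finite pattern $u$, a computation with oracle $u$ uses $X_u$ and diverges on any query to a column $\geq|u|$. Put $\hgt^u(n)=j$ if $\Psi^u(r^j(n))=1$ and $\Psi^u(r^{j'}(n))=0$ for all $j'<j$. This value, if defined, persists when $u$ is extended.

We describe the $e$-chain with base $\alpha$. Its terms have the form $\alpha\,\delta\,\pi\,\eta$. Here $\delta$ consists of $3k+1$ unmarked \emph{digits}, $\pi$ is one of the four pairs in \eqref{eq:two}, and $\eta$ is a \emph{tail}, which starts empty and is only ever extended. If $\pi$ occupies columns $i$ and $i+1$, let $z=\langle i,1\rangle$ and $y=\langle i+1,0\rangle$. Thus $(1,1)$ accepts $z$ and rejects $y$, while $(2,0)$ does the opposite.

\smallskip
\textbf{Step 1}: Output $\alpha\,0^{3k+1}(1,1)$. \texttt{Wait} for a tail $\eta$ such that $\Phi^{\Psi^u}(y)=0$ for $u=\alpha\,0^{3k+1}(1,1)\,\eta$. Let $N\geq1$ exceed every query of $\Phi$ in this computation. Choose $T\geq 1$ such that
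\begin{equation}\label{eq:count}
M^{MN}<2^{T^{k+1}},\qquad\text{where }M=(2(k+1)T+5)^k .
\end{equation}

\emph{Comment}: Such a $T$ exists because $MN\log M=O(T^k\log T)$.

\smallskip
\textbf{Step 2}: Output $\alpha\,0^{3k+1}(2,0)\,\eta$ and announce the bound $2+2T^{k+1}$. \texttt{Wait} for an extension of the tail such that $\Phi^{\Psi^v}(y)=1$ for $v=\alpha\,0^{3k+1}(2,0)\,\eta$. The two computations of $\Phi$ have different outputs, so we can find $x<N$ for which $\Psi^u(x)$ and $\Psi^v(x)$ converge and differ. These two computations make at most $2k$ queries in total. Choose $k+1$ digit columns that neither of them queries, and call them \emph{free}.

Let $\Delta$ be the set of digit strings with entries in $\{1,\dots,T\}$ in the free columns and $0$ elsewhere. For $\delta\in\Delta$, put
\[
S_\delta^0=\alpha\,\delta\,(1,1),\qquad S_\delta^1=\alpha\,\delta\,(2,0).
\]
We call these patterns \emph{states}.

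\emph{Comment}: For every $\delta\in\Delta$ and every later tail $\eta$, the oracles $S^0_\delta\eta$ and $S^1_\delta\eta$ give different values to $\Psi(x)$. So the single position $x$ distinguishes the two states at every value of the counter.

\smallskip
\textbf{Step 3}: Let $V=\{y,z\}\cup\{\langle i,t\rangle: i\text{ free},\ t<T\}$. The sets $X_S$, for states $S$, differ only on $V$. A \emph{test} is a $k$-tuple whose entries are $\top$ or literals over $V$, read as a conjunction. There are $(2|V|+1)^k=M$ tests. A \emph{ranking} is a map $\rho$ from the tests to $\{0,\dots,M-1\}$. For a state $S$, let $\rho(S)$ be the least rank of a test true in $X_S$. Say that rankings $\rho_0,\dots,\rho_{N-1}$ \emph{define} the set
\[
\bigl\{\delta\in\Delta:(\rho_n(S^0_\delta))_{n<N}<_\lex(\rho_n(S^1_\delta))_{n<N}\bigr\}.
\]
At most $M^{MN}$ sets are defined in this way, and $|\Delta|=T^{k+1}$. By \eqref{eq:count}, a finite search finds a set $E\subseteq\Delta$ that is not one of them.

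\smallskip
\textbf{Step 4}: To \emph{visit} a pattern $\beta$ means the following. Output $\beta\eta$. Then \texttt{Wait} for an extension of the tail, and a stage $s$ of the run of $\Lambda$ later than those found in earlier visits, such that $|\sigma_s|\geq N$ and
\[
\hgt^{\beta\eta}(n)=\hgt_s(n)\quad\text{for all }n<N.
\]
Go through $\Delta$ in lexicographic order.
\begin{itemize}
\item If $\delta\in E$, visit $\alpha\,\delta\,(1,1)$ and then $\alpha\,\delta\,(2,0)$.
\item If $\delta\notin E$, visit $\alpha\,\delta\,(\overline2,0)$ and then $\alpha\,\delta\,(\overline1,1)$.
\end{itemize}

\begin{lemma}\label{lem:strategy}
These steps define a family of chains that announces bounds. If $W$ meets $e$, then $X_W$ is not $e$-bad.
\end{lemma}
\begin{proof}
Consecutive outputs with the same digits are related by $\rev$, by \eqref{eq:two}. In all other cases the digits increase lexicographically, which again gives $\rev$. There are at most $2+2T^{k+1}$ outputs.

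Suppose that $W$ extends the last output and $X_W$ is $e$-bad. Then the wait following that output ends, since a long enough initial segment of $W$ supplies a suitable tail. In Steps 1 and 2 this follows from $\Phi^{\Psi^{X_W}}=X_W$, and in Step 4 from Lemma~\ref{lem:height}. As there is no further output, every visit of Step 4 is completed.

Let $\eta$ be the final tail. Marks do not affect oracles, so the vector $\vec h(S)=(\hgt^{S\eta}(n))_{n<N}$ is defined for every state $S$. The vectors $\vec h(S^0_\delta)$ and $\vec h(S^1_\delta)$ differ, since exactly one of them has $0$ at position $x$. By Lemma~\ref{lem:height}, the one visited first is the smaller. Hence
\begin{equation}\label{eq:E}
E=\{\delta\in\Delta:\vec h(S^0_\delta)<_\lex\vec h(S^1_\delta)\}.
\end{equation}

For $n<N$ and a test $\theta$, let $\rho_n(\theta)$ be the least $j$ such that $\Psi^{S\eta}(r^j(n))=1$ for every state $S$ in which $\theta$ is true. Let it be $\infty$ if there is no such $j$. Fix a state $S$ and put $j=\hgt^{S\eta}(n)$. Every test true in $S$ has value at least $j$. On the other hand, the computation $\Psi^{S\eta}(r^j(n))=1$ queries at most $k$ elements of $V$. The answers, padded with $\top$, form a test $\theta$ true in $S$. The computation is the same for all states satisfying $\theta$, so $\rho_n(\theta)\leq j$. Thus $\hgt^{S\eta}(n)$ is the least value of $\rho_n$ on a test true in $S$.

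Each $\rho_n$ takes at most $M$ values. Relabeling them in increasing order turns it into a ranking without changing any comparison. By \eqref{eq:E}, these rankings define $E$, contrary to Step 3. \qed
\end{proof}

\subsection*{Fitting multiple strategies together.}

By Lemma~\ref{lem:strategy}, it remains to prove the following.

\begin{proposition}\label{prop:generic}
Let $\mathbf d$ be a c.e.\ degree that is not totally $\omega$-c.a., and fix a family of chains that announces bounds. There is an infinite pattern $W$, meeting every $e$, such that $X_W$ is a q-set of degree $\mathbf d$.
\end{proposition}

For a computable function $c$ tending to infinity, let
\begin{equation}\label{eq:mu}
\mu(n)=\min\{s: c(s')>n\text{ for all }s'\geq s\}.
\end{equation}
We first choose $c$ so that $\mu\in\mathbf d$ and $\mu$ is not $\omega$-c.a. Take a c.e.\ set $C\in\mathbf d$ and a function $f=\Theta^C$ that is not $\omega$-c.a. Let $c(s)$ be the least $n$ such that $n=s$, or $n\in C_{s+1}\smallsetminus C_s$, or $\Theta_s^{C_s}(n)$ diverges, or $C_{s+1}$ and $C_s$ differ below its use. With oracle $C$, we can find $s>n$ at which $C_s$ is correct on $\{0,\dots,n\}$ and the computations of $f(0),\dots,f(n)$ have converged with correct use. Then $c(s')>n$ for all $s'\geq s$. So $c$ tends to infinity and $\mu\leq_TC$. At stage $\mu(n)$, the approximations to $C(n)$ and $f(n)$ are correct. Thus $C\leq_T\mu$, and $\mu$ is not $\omega$-c.a., since otherwise $f$ would be.

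At each stage we keep a finite sequence of \emph{blocks}. Block $j$ has a finite pattern $\gamma_j$ extending $\gamma_{j-1}$, where $\gamma_{-1}$ is empty, and a \emph{threshold} $\lambda_j\in\nat$. For each $e\leq j$, it also has an \emph{$e$-pointer}. This is a term $u\preceq\gamma_j$ of a specified $e$-chain whose base extends $\gamma_{j-1}$. At stage $s$, we say that $e$ is \emph{content} at block $j$ if $e\leq j$ and the term after its pointer there has not appeared within $s$ steps.

To \emph{complete} block $j$ from a pattern $\beta$ at stage $s$, consider in turn each $e\leq j$ that has no pointer in the block. Give it the first term of the $e$-chain with base $\beta$, and replace $\beta$ by that term. Finally, let $\gamma_j$ be $\beta$ followed by an unmarked $0$, and let $\lambda_j=s$.

\smallskip
\noindent\textbf{Stage $s$:} If some block has threshold at least $c(s)$, let $j$ be the first such block. We say that block $j$ is \emph{hit}. Delete all later blocks. Let $e$ be least such that $e$ is content at no block before $j$; note that $e\leq j$.
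\begin{itemize}
\item If $e$ is content at block $j$, add $1$ to the last entry of $\gamma_j$.
\item Otherwise, $e$ \emph{advances} at block $j$. Move its pointer to the next term $\beta$, drop the other pointers of the block, and complete the block from $\beta$.
\end{itemize}
Whether or not a block was hit, add a new block at the end and complete it from the pattern of its predecessor. Let $w_s$ be its pattern.

\smallskip
\noindent\textbf{Verification:} Thresholds are nondecreasing in $j$, and $\lambda_j\geq j$. If no block is hit at stage $s$, then $w_{s-1}\preceq w_s$. If block $j$ is hit, then $\gamma\rev w_s$ for the old pattern $\gamma$ of any block $\geq j$. In particular, $w_{s-1}\rev w_s$.

\begin{lemma}\label{lem:degree}
The patterns $w_s$ converge to an infinite pattern $W$, and $X_W$ is a q-set of degree $\mathbf d$.
\end{lemma}
\begin{proof}
We show by induction that each block is hit finitely often. Once the blocks before $j$ are no longer hit, contentment at them stabilizes, and block $j$ eventually exists and is never deleted. From then on, the same $e$ is chosen whenever block $j$ is hit. Its pointer is not dropped and its chain is finite, so $\lambda_j$ stabilizes. Since $c$ tends to infinity, the hits stop. So each block reaches a \emph{final} form, and $W$ is the union of the final patterns. By Lemma~\ref{lem:realize}, $X_W$ is a q-set.

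A block with $\mu(\lambda_j)\leq s$ at the start of stage $s$ is final, and every final block eventually has this property. Hence $X_W\leq_T\mu$.

Conversely, given $n$, use $X_W$ to find a stage $s$ at whose start some block has $\lambda_j\geq n$ and $K_{\gamma_j}(|\gamma_j|)\subseteq X_W$. The final blocks show that the search ends. If $c(s')\leq n$ for some $s'\geq s$, then some block $\leq j$ is hit at or after stage $s$. This gives $\gamma_j\rev W$, so some element of $K_{\gamma_j}(|\gamma_j|)$ is not in $X_W$, a contradiction. Hence $\mu(n)\leq s$, and $\mu\leq_TX_W$. \qed
\end{proof}

\begin{lemma}\label{lem:meet}
The pattern $W$ meets every $e$.
\end{lemma}
\begin{proof}
It suffices to show that each $e$ is content forever at some final block. Suppose that $e$ is the least exception. Choose $j_0\geq e$ and $s_0$ such that, from stage $s_0$ on, the blocks before $j_0$ are final and each $e'<e$ is content at one of them. We show that $\mu$ is $\omega$-c.a.

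Fix $n$, and let $j(s)$ be the first block with threshold at least $n$ at the start of stage $s$. Call $s\geq\max(s_0,n)$ \emph{good} if $j(s)$ exists and $e$ is content at no block $\leq j(s)$. This is decidable. All large stages are good, because $j(s)$ settles on a final block. Let $s_n$ be the first good stage. At that stage, every chain carrying an $e$-pointer in a block $\leq j(s_n)$ has produced a second term, and so has announced a bound. Let $b(n)$ be the sum of these bounds. The function $b$ is computable.

We claim that, from $s_n$ on, $j(s)$ exists and is nonincreasing, and the blocks before $j(s)$ have not been hit since $s_n$. Suppose that this holds up to $s$ and a block $j\leq j(s)$ is hit at $s$. Then $j\geq j_0$, and $e$ is still content at no block before $j$. So the index chosen is $e$. If $j<j(s)$, then $e$ is not content at $j$ either. It advances, $\lambda_j$ becomes $s\geq n$, and $j(s+1)=j$. If $j=j(s)$, the threshold stays at least $n$. Hits on later blocks have no effect on the claim.

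It follows that the $e$-pointers in the blocks $\leq j(s)$ have not been dropped since $s_n$, and every advance at such a block moves one of them. So there are at most $b(n)$ stages $s\geq s_n$ with an advance at a block $\leq j(s)$.

At a good stage $s$, guess that $\mu(n)$ is the least $t$ such that $c>n$ throughout $[t,s)$. These guesses converge to $\mu(n)$. If the guess changes between consecutive good stages $s<s'$, then $c$ takes a value $\leq n$ in $[s,s')$. So some block $\leq j(s)$ is hit in that interval. Since $s$ is good, the first such hit is one of the advances just counted. Thus the guess changes at most $b(n)$ times, contradicting the choice of $\mu$. \qed
\end{proof}

This proves Proposition~\ref{prop:generic}, and with it Theorem~\ref{thm:main}.

\subsection*{Many-one translations.}

The 1-tt reduction in Theorem~\ref{thm:sim}(b) cannot in general be made many-one. This follows from the next result, proved in Appendix~\ref{app:m}, by taking $C$ of nonzero totally $\omega$-c.a.\ degree.

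\begin{theorem}\label{thm:m}
For every noncomputable c.e.\ set $C$, there is a noncomputable q-set $B\leq_TC$ such that no p-set $P$ satisfies $P\leq_mB\leq_TP$.
\end{theorem}

\begin{remark}
The opponents in \cite{AS} may use any computable sequence $g_0,g_1,\dots$ of arguments. Our witnesses satisfy Theorem~\ref{thm:AS} under that convention too. Indeed, suppose that such a system has an infinite q-set $B$ as its limiting belief set. Pulling the system back along $n\mapsto g_n$ shows that $P=\{n:g_n\in B\}$ is a p-set. Then $P\leq_mB$. Also $B$ is c.e.\ in $P$, so $B\leq_TP$ by Lemma~\ref{lem:basic}(b) and (c).
\end{remark}

\section{Discussion}\label{sec:discussion}

Whether counterexamples can do the work of contradictions depends on the agent's vocabulary. If the agent can treat any finite conjunction of beliefs as a single argument, then replacement suffices to simulate every loopless q-dialectical system. Combinations of bounded size do not suffice, however many of them are added. For example, if $B$ is as in Theorem~\ref{thm:main}(2), then none of $B\times\nat$, $B\oplus\overline B$, the Cartesian powers of $B$, and the finite variants of $B$ is a p-set. In the other direction, if the degree of the belief set is totally $\omega$-c.a., then copies, negations, and constants are enough.

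Theorem~\ref{thm:m} places its witness below a given degree. We leave open whether every nonzero c.e.\ degree contains a q-set that is not many-one equivalent to any p-set.

\appendix

\section{From patterns to q-dialectical systems}\label{app:realize}

We prove Lemma~\ref{lem:realize}. Let $a_n=n$ and $r(\langle i,t\rangle)=\langle i,t+1\rangle$. At stage $s$, put $u=w_s$ and make the following declarations for all $i<|u|$ and $t<u(i)$.
\begin{itemize}
\item If $i$ is unmarked in $u$, declare $\ce$ for $K_u(i)\cup\{\langle i,t\rangle\}$.
\item If $i$ is marked in $u$ and $i+t<|u|$, declare $\bot$ for $K_u(i+t+1)\cup\{\langle i,t\rangle\}$.
\end{itemize}

\subsection{The declared sets}

For $u=w_s$ and every $s'\geq s$, either $u\approx_{|u|}w_{s'}$ or $u\rev w_{s'}$. Indeed, extension preserves both alternatives, and a $\rev$-step preserves the second. A $\rev$-step at $j$ preserves the first if $j\geq|u|$, and turns it into the second otherwise. So the same dichotomy holds with $W$ in place of $w_{s'}$.

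Let $D=K_u(h)\cup\{\langle i,t\rangle\}$ be a declared set, where $h=i$ for $\ce$ and $h=i+t+1$ for $\bot$. There are two cases.
\begin{itemize}
\item \emph{Case A: $u\approx_{|u|}W$, or $u\rev W$ at some $j\geq h$.} Then column $i$ has the same mark in $W$ as in $u$, and $\langle i,t\rangle\notin X_W$. For unmarked $i$, this is because $W(i)\geq u(i)>t$. For marked $i$, the relation $u\approx_hW$ gives $\min(W(i),t+1)=t+1$.
\item \emph{Case B: $u\rev W$ at some $j<h$.} Then $j$ is unmarked in $W$, and $\langle j,u(j)\rangle\in D\smallsetminus X_W$.
\end{itemize}
Consequently, no declared set is contained in $X_W$. Moreover, every set for which $\ce$ is declared has an element outside $X_W$ in a column that is unmarked in $W$.

\subsection{The limit of the run}

From now on, marks refer to $W$ unless stated otherwise. We prove by induction on $n=\langle i,t\rangle$ that $\sigma(n)=\lim_s\sigma_s(n)$ exists and satisfies the following.
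\begin{enumerate}
\item If $n\in X_W$, then $\sigma(n)=n$.
\item If $n\notin X_W$ and $i$ is marked, then $\sigma(n)=\ast$.
\item If $n\notin X_W$ and $i$ is unmarked, then $\sigma(n)$ is $\ast$ or $\langle i,W(i)\rangle$. If $t=0$, it is the latter.
\end{enumerate}
These statements show that the system is loopless, with limiting belief set $X_W$.

Let $L=\ran(\sigma\res n)$. By induction and \eqref{eq:pair}, we have $K_W(i)\subseteq L\subseteq X_W$. If $i$ is marked, we also have $K_W(i+t+1)\subseteq L$. After the first $n$ entries settle, position $n$ starts with the entry $n$. An entry in $X_W$ is never changed afterwards, which gives 1.

In case 2, $\bot$ is eventually declared for $K_W(i+t+1)\cup\{n\}$, because $w_s$ converges to $W$. The symbol $\ce$ is never declared for a subset of $L\cup\{n\}$, because the only element of this set outside $X_W$ lies in a marked column. So $n$ is excised.

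In case 3, $\ce$ is eventually declared for $K_W(i)\cup\{\langle i,t'\rangle\}$ for each $t'<W(i)$. So the entry moves up column $i$ until it is excised or reaches $\langle i,W(i)\rangle$. It remains to exclude excision when $t=0$.

Suppose that $t=0$ and that $\bot$ is declared for a set
\[
D=K_u(i'+t'+1)\cup\{\langle i',t'\rangle\}\subseteq L\cup\{x\},
\]
where $x$ is in column $i$. Case A would give an element of $D\smallsetminus X_W$ in a marked column, which is impossible. So Case B holds at some $j\leq i'+t'$. Then $\langle j,u(j)\rangle=x$, and hence $j=i$. Since $i$ is unmarked in $u$ and $i'$ is marked in $u$, we have $\langle i',t'\rangle\neq x$, so $\langle i',t'\rangle\in L$.

All elements of $L$ lie in columns below $i$. Thus $i'<i$, and $i'$ is marked in $W$ because $u\approx_iW$. By 1 and 2, an element of a marked column occurs in $\sigma\res n$ only at its own position. Hence $\langle i',t'\rangle<\langle i,0\rangle$. By \eqref{eq:pair}, this means $i'+t'<i=j$, a contradiction. \qed

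\section{Details for the proof of Theorem \ref{thm:m}}\label{app:m}

Now let $e$ code programs for $\Lambda$, a functional $\Phi$, and a partial computable function $g$. Put $\Psi^X(x)=X(g(x))$. We define $e$-bad sets, heights, tails, and visits as in Section~\ref{sec:main}. The two lemmas below give a q-set $X_W\leq_TC$ that is not $e$-bad for any $e$. It is infinite and is not a p-set, so it is noncomputable. This proves Theorem~\ref{thm:m}.

\begin{lemma}
There is a family of chains, each with at most five terms, such that $X_W$ is not $e$-bad whenever $W$ meets $e$.
\end{lemma}
\begin{proof}
Given $\alpha$, put $v=\langle|\alpha|,0\rangle$ and $y=\langle|\alpha|+2,0\rangle$. Output $\alpha\,(0,0,0)$, and wait for a tail $\eta$ such that $\Phi^{\Psi^u}(y)=1$ for $u=\alpha\,(0,0,0)\,\eta$. If no query $x$ of $\Phi$ has $g(x)=y$, output $\alpha\,(0,0,1)\,\eta$ and stop. The computation is then preserved and wrong, as required.

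Otherwise, fix $x$ with $g(x)=y$ and let $N=x+1$. Append $N+1$ unmarked zeros to the tail, in columns $b_0<\dots<b_N$. Put $y_i=\langle b_i,0\rangle$, $\ell=b_N$, and $z=\langle|\alpha|+1,\ell\rangle$. Visit, in this order,
\[
\alpha\,(0,\ell,1),\qquad\alpha\,(0,\ell+1,0),\qquad\alpha\,(1,\overline{\ell+1},0).
\]
The outputs so far form a $\rev$-chain. If some wait never ends, then no $W$ extending the last output has $X_W$ $e$-bad, as in Lemma~\ref{lem:strategy}.

Suppose that all the waits end. Let $\eta$ be the final tail and $Z=X_{\alpha(0,\ell,0)\eta}$. The three visits determine the first $N$ heights for the oracles $Z\smallsetminus\{y\}$, $Z\smallsetminus\{z\}$, and $Z\smallsetminus\{v,z\}$. Say that position $n$ \emph{selects} in $X$ the first term of $g(n),g(r(n)),g(r^2(n)),\dots$ that belongs to $X$. From the third visit, we can compute what each $n<N$ selects in the larger set $Z\smallsetminus\{v\}$. Choose a $y_i$ that none of them selects. Let $\eta'$ be $\eta$ with the entry in column $b_i$ raised to $1$, and output the last term
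\[
\alpha\,(1,\overline{\ell},0)\,\eta' .
\]
This is a $\rev$-step at $b_i$, because $\ell\geq b_i$. The corresponding oracle is $Z\smallsetminus\{v,y_i\}$.

Suppose that $W$ extends this term and $X_W$ is $e$-bad. The heights for $Z\smallsetminus\{y\}$ and $Z\smallsetminus\{z\}$ differ at $x$. Let $n<N$ be the first position where they differ. By Lemma~\ref{lem:height}, the height for $Z\smallsetminus\{y\}$ is the smaller one there. So $n$ selects $z$ in $Z\smallsetminus\{y\}$. The earlier terms of its sequence lie in neither set, and hence outside $Z$. Thus $n$ also selects $z$ in $Z\smallsetminus\{v\}$.

It follows that the first $N$ heights for $Z\smallsetminus\{v\}$ are pointwise at most those for $Z\smallsetminus\{v,z\}$, with strict inequality at $n$. By the choice of $y_i$, the former are also the heights for $Z\smallsetminus\{v,y_i\}$, and so they are the limiting heights of $\Lambda$. They are lexicographically smaller than the heights reached by the run at the third visit. This contradicts Lemma~\ref{lem:height}. \qed
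\end{proof}

\begin{lemma}
Let $C$ be a noncomputable c.e.\ set, and fix a family of chains whose lengths are bounded by a constant. There is an infinite pattern $W$, meeting every $e$, such that $X_W$ is a q-set and $X_W\leq_TC$.
\end{lemma}
\begin{proof}
Let $c$ enumerate $C$ without repetitions, and define $\mu$ by \eqref{eq:mu}, so that $\mu\equiv_TC$. A \emph{follower} of $e$ has a threshold and a pointer to a term $u_i$ of some $e$-chain. We call $i$ its \emph{progress}. At stage $s$, the follower is \emph{ready} if $u_{i+1}$ has appeared within $s$ steps. It is \emph{permitted} if it is ready and its threshold is at least $c(s)$.

Let $w_{-1}$ be empty. At stage $s$, take the least $e$ such that some follower of $e$ is permitted or all followers of $e$ are ready. The latter holds if $e$ has no followers. We say that $e$ \emph{acts}. Cancel all followers of larger indices, and proceed as follows.
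\begin{itemize}
\item If $e$ has a permitted follower, \emph{move} the oldest one to the next term of its chain. Let $w_s$ be that term, and set its threshold to $s$. Cancel all younger followers, and all followers of $e$ whose progress is below its new progress.
\item Otherwise, \emph{appoint} a new follower of $e$ with threshold $s$. It points to the first term of the $e$-chain with base $w_{s-1}0^{s+1}$. Let $w_s$ be that term.
\end{itemize}

By induction, every pointer is a prefix of $w_s$, and the base of each follower extends the pointers of all older ones. Also, an older follower never has a larger index. Among the followers of a single $e$, an older one never has smaller progress. In particular, $w_{s-1}\preceq w_s$ or $w_{s-1}\rev w_s$.

Each follower moves finitely often, so there are infinitely many appointments. The entries up to column $i$ can be changed or deleted only by a follower appointed before stage $i$. Hence $w_s$ converges to an infinite pattern $W$, and $X_W$ is a q-set by Lemma~\ref{lem:realize}. To compute $W(i)$ from $C$, find $s>i$ such that $|w_s|>i$ and each surviving follower appointed before stage $i$ has a threshold $\lambda$ with $\mu(\lambda)\leq s$. None of these followers moves again, so $W(i)=w_s(i)$.

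Suppose that $e$ is the least index that acts infinitely often. Then $e$ appoints infinitely many followers. Let $t$ be the greatest progress that followers of $e$ newly attain, by appointment or by moving, at infinitely many stages. Fix $s_0$ after which no smaller index acts and no follower of $e$ newly attains a greater progress.

Consider a follower of $e$ that attains progress $t$ at a stage $s>s_0$. Neither it nor any older follower of $e$ moves again, since that would give progress above $t$. For the same reason, it is never cancelled. It becomes ready at some stage $s'>s$, because $e$ later appoints another follower. It is never permitted from $s'$ on, and its threshold is $s$, so $\mu(s)\leq s'$. We can effectively find such pairs $(s,s')$ with $s$ arbitrarily large. As $\mu$ is nondecreasing, it has a computable bound and is therefore computable. This is a contradiction.

So each $e$ acts finitely often. Once no index $\leq e$ acts again, $e$ has a follower that is never cancelled and never ready. Its pointer is the last term of its chain and a prefix of $W$. \qed
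\end{proof}

\end{document}
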